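# Exact Kernel Density Evaluation Below the Range-Searching Exponent, at Preassigned Points and on Planar Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study exact evaluation of a kernel density estimate in fixed dimension $d\ge2$, for kernels that are polynomial on the unit ball and vanish outside it. With $n$ observations, $n$ evaluation points in the unit cube, and $m=nh^d$, range searching takes time about $nm^{(d-1)/(d+1)}$. We lower this exponent by a positive constant in two settings. The first is expected time for data with a bounded density, after a polynomial-time setup that sees only the evaluation points. The second is worst-case time for arbitrary data on a planar mesh, setup included. In particular, for $n$ equal disks, the number covering each point of a $\sqrt n\times\sqrt n$ mesh can be found in total time $O(n^{4/3-\varepsilon})$. The gain in the exponent is very small, and the algorithms are not practical.

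**Index Terms**—Density estimation, expected time, matrix multiplication, matrix rigidity, range searching.

## I. Introduction

The kernel estimate based on data $X_1,\dots,X_n\in R^d$ is

$$f_n(x)=\frac1{nh^d}\sum_{j=1}^n K((x-X_j)/h).$$

We want its exact values at points $x_1,\dots,x_l$. These points often have a simple form, or are shared by many samples, as in

a) *plotting*, where they form a mesh;

b) *simulation studies of the error*, where each replication is evaluated at the same points;

c) *classification*, where each class density is evaluated at the same new observations.

Throughout, $d\ge2$ is fixed, and $K$ equals a fixed polynomial on the closed unit ball and zero elsewhere. This includes the uniform kernel and Epanechnikov's kernel $c(1-\|x\|^2)_+$. We assume $x_i\in[0,1)^d$, $l\le n$ and $h\le1$, and write

$$m=nh^d\ge2,\qquad \theta=\frac{d-1}{d+1}.$$

Devroye and Machell [9] showed that logarithmic time per point suffices on the line. For $d\ge2$ they divided the buckets near $x$ into a core, summed in advance, and a shell, inspected point by point. They predicted a cost of $m^{1-1/d}$ per evaluation. Fast sum updating [13] avoids the shell for kernels supported on boxes. For a ball, the best published bounds known to us come from range searching [1], [2], [16], and give total time $nm^{\theta+o(1)}$ for data with a bounded density.

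For fixed $h$ this is the familiar exponent $2d/(d+1)$, or $4/3$ in the plane. For counting points in halfplanes, $n^{4/3}$ is the conjectured optimum; see Chan and Zheng [7]. Essentially matching lower bounds are known for simplex range sums without subtraction (Chazelle [8]) and for planar partitioning algorithms (Erickson [11]). Whether subtraction helps in simplex range counting is raised in [2].

We will go below $\theta$ in the settings a), b) and c). Two stages are distinguished.

*1) The Setup.* This stage sees $x_1,\dots,x_l$, $n$ and $h$, but not the data. Its time is $T_s$.

*2) The Evaluation.* This stage receives the data and returns all $l$ exact values. Its time $T_e$ includes all work done on the data.

Our main result, Theorem 3.1, gives for every $d\ge2$ and all sufficiently small $\varepsilon>0$

$$T_s=O(nm^{\theta+d\varepsilon}\log n),\qquad E(T_e)=O(nm^{\theta-\varepsilon}\log n),$$

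for arbitrary evaluation points and data with a bounded density. The setup is repaid once the number of samples is any positive power of $m$ (Corollary 3.1). On a planar mesh, one arbitrary sample can be processed in time $O(nm^{1/3-\varepsilon})$, setup included (Theorem 3.2). For uniformly random points and arbitrary halfspaces, we obtain linear circuits of size $O(n^{2d/(d+1)-\varepsilon})$ (Theorem 4.1). We do not improve $T_s+T_e$ for a single sample at unstructured points.

As in [9], arithmetic operations, comparisons and truncations have unit cost. Truncation is applied only to numbers of size $n^{O(1)}$. Fixed powers of $m$ are treated as known parameters. All algorithms are deterministic. Implied constants depend only on $d$ and $K$, unless a bound on a density is assumed.

The algebraic tools are the nonrigidity of Fourier matrices, due to Dvir and Liu [10], and rectangular matrix multiplication [14]. The devices of expanding a Kronecker product of sparse-plus-low-rank matrices and of diagonalizing a circulant also come from [10]; see further [5]. Nonrigidity has been used to speed up transforms [6] and, recently, text-to-pattern Hamming distances [17]. The two lemmas of Section II-A are in that spirit, and we claim no priority for them. Our contribution is the reduction of the shell to many sparse convolutions with one small kernel, and the bounds that follow.

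## II. Sums Over a Blurred Ball

Divide all coordinates by $h$ and expand the polynomial $K(x-X)$ in monomials of $X$. It then suffices to compute

$$\sum_{j:\ \|x_i-X_j\|\le1}w_j,\qquad 1\le i\le l, \tag{1}$$

for a bounded number of real weight vectors $w$. In this section, pairs whose distance is very close to 1 may be misclassified. They are corrected in Section III.

### A. Many Sparse Convolutions With One Kernel

Let $\varphi:Z^d\to\{0,1\}$ be computable in constant time. Let $\Gamma$ be the matrix with entries $\varphi(a-b)$, indexed by *positions* $a,b\in\{0,\dots,M-1\}^d$. All proofs are in the Appendix.

**Lemma 2.1**

There are a number $\eta_0\in(0,1)$ and a number field, both depending only on $d$, such that over this field

$$\Gamma=S+ACB.$$

Here $C$ is square of order $O(M^{d-\eta_0})$, and each row of $A$ and each column of $S$ and $B$ has $O(M^{1/4})$ nonzero entries. The four matrices can be computed in time $M^{O(1)}$.

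A *job* consists of a list of inputs $(b,w)$, each a position with a real weight, and a list of output positions $a$. It asks for $\sum_{(b,w)}\varphi(a-b)w$ at each listed $a$. The Fourier method, used for binned estimates by Silverman [15], spends at least $M^d$ operations on a job. Many sparse jobs together can be done for less.

**Lemma 2.2**

There are $\eta\in(0,1/4]$ and $\mu\ge4$, depending only on $d$, such that $J$ jobs whose lists have total length $Z$ can be completed in time

$$O(ZM^{1/4}+JM^{d-\eta}+M^\mu).$$

### B. Cutting the Shell Into Identical Jobs

Write $y=(y',y_d)$ with $y'\in R^{d-1}$, and put $\psi(y)=y_d-\|y'\|^2$. We treat two boundaries together:

- the *sphere*, with $\Phi(y)=1-\|y\|^2$ and $Q(y)=\|y\|^2$;
- the *paraboloid*, with $\Phi=\psi$ and $Q(y)=\|y'\|^2$.

The second is needed in Section IV. Let $\Omega=[-2d,2d)^d$, and let $\chi(x,X)$ be the indicator of $\Phi(x-X)\ge0$.

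**Theorem 2.1**

There is $\beta\in(0,1/16]$, depending only on $d$, with the following property. For every $\delta\in(0,1]$ there is a function $\tilde\chi:\Omega\times\Omega\to\{0,1\}$ such that

a) $\tilde\chi(x,X)=\chi(x,X)$ whenever $|\Phi(x-X)|>\delta$;

b) for any points $x_i,X_j\in\Omega$, $\nu$ in all, and any real weights, all sums $\sum_j\tilde\chi(x_i,X_j)w_j$ can be computed in time

$$O\big((\nu\delta^{-(d-1)/2}+\delta^{-d})\,\delta^{\beta}\big);$$

c) after this computation, any single value of $\tilde\chi$ is available in time $O(1)$.

The weights undergo only additions, subtractions and multiplications by rational constants, in an order independent of their values.

The factor $\delta^\beta$ is the source of all our gains. The algorithm uses integers $D\le G$, chosen in the proof.

*Step 1)* Cut $\Omega$ into buckets of side $1/G$. For $x$ and $X$ in buckets with lower corners $a$ and $b$, write

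$$x=a+u/G,\qquad X=b+v/G,\qquad c=a-b,\qquad u,v\in[0,1)^d.$$

There is a constant $\Lambda_1$ with $|\Phi(x-X)-\Phi(c)|\le\Lambda_1/G$. Call the pair of buckets a *core pair* if $\Phi(c)>\Lambda_1/G$, and a *shell pair* if $|\Phi(c)|\le\Lambda_1/G$. Sum the contributions of core pairs using bucket totals. Ignore the pairs of neither kind.

*Step 2)* For each shell pair, compute for its points

$$s(x)=G^2\Phi(c)+G\langle\nabla\Phi(c),u\rangle,\qquad t(X)=G\langle\nabla\Phi(c),v\rangle.$$

Since $\Phi$ is quadratic,

$$G^2\Phi(x-X)=s-t-Q(u-v). \tag{2}$$

Form cumulative sums of the weights in order of $\lfloor t\rfloor$. Add to the answer for $x$ the total weight of the points with $\lfloor t\rfloor\le\lfloor s\rfloor-d-1$.

*Step 3)* Attach to each shell pair a $(d-1)\times d$ matrix $P$ and a number $\kappa$, both functions of $c$. For the paraboloid, $Py=y'$ and $\kappa=0$. For the sphere, the rows of $P$ are within $1/G$ of an orthonormal basis of $c^\perp$, and

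$$\kappa=\frac{G^2\Phi(c)^2}{4\|c\|^2}.$$

Create one job for each shell pair and each value $\tau$ taken by $\lfloor t\rfloor$. Its inputs are the $X$ with $\lfloor t\rfloor=\tau$, placed at $\lfloor D\zeta\rfloor$. Its outputs are the $x$ with $\tau\le\lfloor s\rfloor\le\tau+d$, placed at $\lfloor D\xi\rfloor$. Here truncation is coordinatewise and

$$\xi=(Pu,\ s-\tau-\kappa),\qquad \zeta=(Pv,\ t-\tau).$$

*Step 4)* Complete all jobs by Lemma 2.2, with $\varphi(y)$ the indicator of $\psi(y/D)\ge0$, and add the results to the answers.

Step 1 is the core and shell construction of [9], and Step 2 applies the cumulative sums of [9] along the normal to the boundary. Step 3 is the parabolic rescaling of harmonic analysis. It makes all the remaining pieces look alike, so that one matrix serves every job.

## III. Exact Evaluation

Put $\varepsilon_d=2\beta/(d+1)^2$. For $0\le\varepsilon\le\varepsilon_d$, we take

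$$\delta=m^{\theta-1-\varepsilon}=m^{-2/(d+1)-\varepsilon}.$$

In the scaled coordinates, call $(x,X)$ a *near pair* if $|\|x-X\|^2-1|\le\delta$.

### A. A Sorted Array for the Near Pairs

We use two grids, as is done for approximate incidences by Aiger, Kaplan and Sharir [4]. Their spacings are

$$\rho_1=m^{-(\theta-\varepsilon)/(d-1)},\qquad \rho_2=m^{-(\theta+d\varepsilon)/(d-1)}.$$

Thus $\rho_2\le\rho_1\le1$ and $\rho_1\rho_2=\delta$.

In the setup stage, let $a=\rho_1\lfloor x_i/\rho_1\rfloor$ for each $x_i$. For every $b\in\rho_2Z^d$ with $|\|x_i-b\|-1|\le2d\rho_2$, create the record $(b,a,\|x_i-b\|^2,i)$. Sort the records lexicographically.

Given a data point $X$, let $b=\rho_2\lfloor X/\rho_2\rfloor$. For each $a$ that occurs with this $b$, retrieve by binary search the records whose third entry is within $(2d+1)\delta$ of

$$1-\|a-X\|^2+\|a-b\|^2.$$

**Lemma 3.1**

The array is built in time $O(lm^{\theta+d\varepsilon}\log n)$. A search takes time $O(m^{\theta-\varepsilon}\log n)$, plus $O(1)$ per retrieved record. It retrieves every $x_i$ that forms a near pair with $X$. No index is retrieved twice, and each retrieved point satisfies

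$$|\|x_i-X\|^2-1|\le(4d+1)\delta. \tag{3}$$

### B. Preassigned Evaluation Points

The evaluation stage is as follows.

*Step 1)* Cover $[0,1/h)^d$ by $O(h^{-d})$ half-open unit cubes with integer corners. The *window* of a cube consists of its evaluation points and the data in the concentric cube of side 3. Discard data that lie in no window.

*Step 2)* Translate each window into $\Omega$ and apply Theorem 2.1.

*Step 3)* List the near pairs. For each near pair in a common window, add $(\chi-\tilde\chi)(x_i,X_j)w_j$ to the answer for $x_i$.

**Theorem 3.1**

Let $d\ge2$ and $0\le\varepsilon\le\varepsilon_d$. Under the standing assumptions ($K$ polynomial on the unit ball and zero outside, $h\le1$, $m\ge2$, and $l\le n$ evaluation points in the unit cube), the algorithm returns the exact values $f_n(x_i)$ for all data, and

$$T_s=O(nm^{\theta+d\varepsilon}\log n).$$

Moreover:

a) If the $x_i$ are arbitrary fixed points and the $X_j$ have density $f$, then

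$$E(T_e)=O\big(nm^{\theta-\varepsilon}(\log n+\operatorname{ess\,sup}f)\big).$$

b) If the $x_i$ have density $g$ and are independent of the $X_j$, which have density $f$, then

$$E(T_e)=O\big(nm^{\theta-\varepsilon}(\log n+\|f\|_2\|g\|_2)\big).$$

c) If the $x_i$ are i.i.d. with density $g$, then with probability at least $1-1/n$ they are such that, for all data simultaneously,

$$T_e=O\big(nm^{\theta-\varepsilon}(\log n+\operatorname{ess\,sup}g)\big).$$

No smoothness of $f$ is required. For $g=f$, the density enters through the two measures of peakedness found in [9], namely $\int f^2$ and $\operatorname{ess\,sup}f$.

### C. Several Samples

Suppose that $R$ samples, such as replications or classes, are evaluated at the same points. Their total cost is $T_s$ plus $R$ evaluation stages. Choosing $m^{(d+1)\varepsilon}=R$ in part a) gives the following.

**Corollary 3.1**

Let $1\le R\le m^{(d+1)\varepsilon_d}$. Consider $R$ samples of size $n$, with a common $h$ and with densities bounded by a common constant. Under the standing assumptions, all $R$ estimates can be evaluated exactly at $l$ fixed points in expected time

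$$O(R^{d/(d+1)}\,nm^\theta\log n),$$

setup included.

Up to the logarithm, this is the range-searching bound for evaluating just one estimate, that of the pooled sample, at $n$ points.

### D. A Planar Mesh

On a mesh, the array of Section III-A can be replaced by one small table, and the number of near pairs is small for all data.

**Theorem 3.2**

Let $d=2$ and $\varepsilon=\min(\varepsilon_2,1/75)$, and let $K$, $h$ and $m$ satisfy the standing assumptions. For arbitrary $X_1,\dots,X_n\in R^2$ and $k^2\le n$, the exact values of $f_n$ on the mesh $\{0,1/k,\dots,(k-1)/k\}^2$ can be computed in worst-case time

$$T_s+T_e=O(nm^{1/3-\varepsilon}).$$

For the uniform kernel, this counts the disks of radius $h\le1$ that cover each mesh point, in total time $O(n^{4/3-\varepsilon})$.

### E. Summary of Complexities

The table gives expected times for $l=n$ and bounded densities, without logarithmic factors. The last row also holds in the worst case.

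| Method | Setup on the $x_i$ alone | Time per sample |
|---|---|---|
| Buckets [9] | none | $nm$ |
| Core and shell, as predicted in [9] | none | $nm^{1-1/d}$ |
| Range searching | none | $nm^{\theta+o(1)}$ |
| III-B, preassigned points | $nm^{\theta+d\varepsilon}$ | $nm^{\theta-\varepsilon}$ |
| III-C, $R\le m^{(d+1)\varepsilon_d}$ samples | included | $nm^\theta R^{-1/(d+1)}$ |
| III-D, planar mesh | included | $nm^{1/3-\varepsilon}$ |

*Important Remark:* We have not computed $\varepsilon_d$, and the value that the proof would give is minute. The algorithms also rely on massive cancellation, so they need exact arithmetic. We therefore report no experiments.

## IV. Extension to Halfspaces

A *linear circuit* computes linear forms in $w_1,\dots,w_n$ by additions, subtractions and multiplications by rational constants. Its size is the number of these operations. The cost of finding the circuit is not counted.

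**Theorem 4.1**

Let $d\ge2$, and let $p_1,\dots,p_n$ be i.i.d. uniform on $[0,1)^d$. With probability tending to one, the following holds for every choice of $n$ halfspaces or slabs $H_i$. The sums $\sum_{j:\,p_j\in H_i}w_j$ have a linear circuit of size $O(n^{2d/(d+1)-\varepsilon_d})$.

With additions only, Chazelle [8] proved a lower bound of $n^{2d/(d+1)}$, up to logarithmic factors, using slabs and random points. On such instances, subtraction and rational constants thus save a power of $n$.

Two problems remain open. The first is to extend Theorem 4.1 to arbitrary point sets. The second is to list the near pairs of two fresh random point sets, with no setup, in time smaller than $nm^\theta$ by a power of $m$. In Section III-B, this listing is the only task that uses the setup.

## Appendix with Proofs

We use three published results.

*Fact 1* (Dvir and Liu [10, Theorem 1.10]). There are $c_1,c_2>0$ such that the following holds for every $\alpha>0$ and all sufficiently large $q$. The matrix $F=(e^{2\pi iab/q})_{0\le a,b<q}$ is the sum of a complex matrix with at most $q^\alpha$ nonzero entries in each row and column, and a matrix of rank at most $q\exp(-\alpha^{c_1}(\log q)^{c_2})$.

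*Fact 2* (Lotti and Romani [14]). For every $\sigma>0$ there is an integer $e$ such that an $r\times r$ matrix can be multiplied by an $r\times r^e$ matrix in $O(r^{e+1+\sigma})$ operations, by a recursive bilinear algorithm with rational constants.

*Fact 3* (Huxley [12]). A disk of radius $r$ contains $\pi r^2+O(r^{0.64}+1)$ points of $Z^2$, uniformly in its center.

### Proof of Lemma 2.1

*A fixed Fourier matrix.* Put $\alpha=1/(48d)$. By Fact 1 we can fix an even $q=2p$, with $p\ge4$ and $q^\alpha\ge2$, such that $F=S_0+L$. Here $S_0$ has at most $q^\alpha$ nonzero entries per row and column, and $L$ has rank $r_0\le q\,8^{-1/\alpha}$.

Once the support of $S_0$ is prescribed, the rank bound is a system of polynomial equations with algebraic coefficients. By the Nullstellensatz it has an algebraic solution. We may therefore work over a fixed number field containing the entries of $F$ and $S_0$. Over this field, write $L=A_0B_0$ with inner dimension $r_0$.

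*Its Kronecker power.* Let $k=d\lceil\log_pM\rceil$, where we may assume $M\ge2$. Then $M^d\le p^k\le p^dM^d$. Put $j=\lceil\alpha k\rceil$ and

$$s=2^kq^{j+\alpha k}\le q^{3\alpha k+1}.$$

Expand $H=F^{\otimes k}$ into $2^k$ terms. The term of $U\subseteq\{1,\dots,k\}$ has the factor $L$ at the places in $U$, and $S_0$ elsewhere. The terms with $|U|<j$ add up to a matrix $S_1$ with at most $s$ nonzero entries per row and column.

Group the remaining terms by the set $V$ of the $j$ smallest elements of $U$. The group of $V$ adds up to a single Kronecker product. Its factor is $L$ at the places in $V$, $S_0$ at the other places before $\max V$, and $F$ at the places after $\max V$.

This product equals $A_VC_VB_V$, defined as follows. The matrices $A_V$ and $B_V$ have the factors $A_0$ and $B_0$, respectively, at the places in $V$, and identities elsewhere. The matrix $C_V$ has identities of order $r_0$ at the places in $V$, and the factors $S_0$ or $F$ just described elsewhere. Its order is

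$$r_0^jq^{k-j}\le q^k8^{-j/\alpha}\le(q/8)^k.$$

Place the $A_V$ side by side, the $C_V$ along a diagonal, and the $B_V$ one above another. This gives

$$H=S_1+A_1C_1B_1,$$

where $C_1$ has order at most $2^k(q/8)^k=(p/2)^k$. Each row of $A_1$ and each column of $B_1$ has at most $2^kr_0^j\le s$ nonzero entries.

*Embedding $\Gamma$.* We use the classical conversion of a convolution into one with more dimensions [3]. Write each coordinate of a position in base $p$, and regard its $k$ digits as an element of $Z_q^k$. A difference of two digits lies strictly between $-p$ and $p$, so it is determined by its residue modulo $q=2p$. The difference of two digit vectors in $Z_q^k$ therefore determines the difference of the positions.

It follows that $\Gamma$ is a submatrix of a matrix $\Gamma'$ on $Z_q^k$ whose entries depend only on the difference of the indices. (Differences that do not occur get the value zero.) Fourier inversion gives $\Gamma'=\bar H\Delta H$, with $\Delta$ diagonal over our field. Since $\bar H$ is $H$ with permuted columns, $\Gamma'=HWH$, where $W$ has at most one nonzero entry per row and column. Multiplying out,

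$$\Gamma'=S_1WS_1+\begin{pmatrix}A_1&S_1WA_1\end{pmatrix}\begin{pmatrix}C_1&C_1B_1WA_1C_1\\0&C_1\end{pmatrix}\begin{pmatrix}B_1WS_1\\B_1\end{pmatrix}.$$

Restricting to the rows and columns of $\Gamma$ defines $S$, $A$, $C$ and $B$. Since $q\le p^2$, the required numbers of nonzero entries are at most

$$2s^2\le2q^2p^{12\alpha k}=O(M^{1/4}).$$

The order of $C$ is at most $2(p/2)^k=O(M^{d-d/\log_2p})$, so we may take $\eta_0=1/\log_2p$. All dimensions, and the number of terms, are $M^{O(1)}$. Direct computation of the formulas thus takes time $M^{O(1)}$. ∎

### Proof of Lemma 2.2

Choose a basis of the number field over the rationals, beginning with 1, and compute with formal real combinations of this basis. Each operation costs $O(1)$ real operations. Since $\Gamma$ is rational, the answers appear as the coefficients of 1.

Store $S$ and $B$ by sparse columns and $A$ by sparse rows. Let $w$ be the input vector of a job. We form $Sw$ in a scratch array, read the required entries, and clear the entries touched. This costs $O(M^{1/4})$ per list item. Forming $Bw$ costs the same, plus the order $r$ of $C$.

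Next, multiply $C$ by the $r\times J$ matrix whose columns are the vectors $Bw$. Use Fact 2 with $\sigma=\eta_0/(2d)$ on blocks of $r^e$ columns, padding the last block. The time is

$$O((J+r^e)r^{1+\sigma})=O(JM^{d-\eta_0/2})+M^{O(1)}.$$

Each required entry of $A(CBw)$ then costs $O(M^{1/4})$. Take $\eta=\min(\eta_0/2,1/4)$ and $\mu$ large enough.

In every multiplication that involves the weights, the other factor is an element of the number field that does not depend on them. In the chosen basis, this amounts to additions and multiplications by rational constants. ∎

### Proof of Theorem 2.1

Assume $G\ge\max(D,2\Lambda_1)$. Let $\tilde\chi(x,X)$ be the coefficient with which the algorithm adds the weight of $X$ to the answer for $x$. Each pair of points is treated in at most one of Steps 1, 2 and 4, and in at most one job. Hence $\tilde\chi\in\{0,1\}$.

*Proof of A:* Pairs of buckets other than shell pairs are treated correctly, by the choice of $\Lambda_1$. In a shell pair, put $z=u-v$, so that $0\le Q(z)\le d$. If $\lfloor s\rfloor-\lfloor t\rfloor\ge d+1$, then $s-t>d$, and (2) gives $\chi=1=\tilde\chi$. If $\lfloor s\rfloor<\lfloor t\rfloor$, then $s<t$, and $\chi=0=\tilde\chi$.

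Every other pair of points meets in exactly one job and satisfies $|s-t|<d+1$. We claim that for such a pair

$$Q(z)=\|Pz\|^2+\kappa+O(1/G). \tag{4}$$

For the paraboloid this holds without an error term. For the sphere, we have $1/2\le\|c\|^2\le3/2$ and $s-t=G^2\Phi(c)-2G\langle c,z\rangle$. Therefore

$$\langle c,z\rangle=G\Phi(c)/2+O(1/G),\qquad |G\Phi(c)|\le\Lambda_1.$$

By the definition of $P$,

$$\|z\|^2=\|Pz\|^2+\langle c,z\rangle^2/\|c\|^2+O(1/G),$$

and (4) follows.

By (2) and (4), $G^2\Phi(x-X)=\psi(\xi-\zeta)+O(1/G)$. Both $P$ and $\kappa$ are bounded, so $\xi$ and $\zeta$ lie in a cube depending only on $d$. Since $\psi$ is Lipschitz on bounded sets and $D\le G$, there is a constant $\Lambda_2$ such that

$$\left|G^2\Phi(x-X)-\psi\!\left(\frac{\lfloor D\xi\rfloor-\lfloor D\zeta\rfloor}{D}\right)\right|\le\frac{\Lambda_2}{D}.$$

Thus a) holds if $\Lambda_2/(G^2D)\le\delta$. We take

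$$D=\lceil\delta^{-1/\mu}\rceil,\qquad G=\big\lceil(\Lambda_2/(\delta D))^{1/2}\big\rceil.$$

As $\mu\ge4$, we have $G\ge\max(D,2\Lambda_1)$ for all $\delta$ up to some constant $\delta_0>0$. For larger $\delta$, run the algorithm with $\delta_0$, which changes only constants.

*Proof of B:* Step 1 takes time $O(\nu+G^{2d})$. Consider the values of $c$ that give shell pairs. The cubes of side $1/G$ based at these points are disjoint and lie in a bounded region where $|\Phi|=O(1/G)$. That region has volume $O(1/G)$. Hence there are $O(G^{d-1})$ such values, and each bucket belongs to $O(G^{d-1})$ shell pairs.

Tabulate $P$ and $\kappa$ for these $c$. For the sphere, orthogonalize $c$ and the coordinate vectors, omitting the one on which $c$ has the largest absolute component. Then normalize by bisection. This costs $O(\log G)$ per value of $c$.

In a shell pair, $|s|$ and $|t|$ are $O(G)$. Using arrays indexed by $\lfloor t\rfloor$, Steps 2 and 3 cost $O(G)$ per shell pair plus $O(1)$ per point in it. They take time $O(G^{2d}+\nu G^{d-1})$ in all, and produce $J=O(G^{2d})$ jobs of total length $Z=O(\nu G^{d-1})$.

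After a common shift, all positions lie in $\{0,\dots,M-1\}^d$ with $M=O(D)$. By Lemma 2.2, the total time is

$$O(\nu G^{d-1}D^{1/4}+G^{2d}D^{d-\eta}+D^\mu).$$

Now $G^2=O(1/(\delta D))$ and $(d-1)/2\ge1/2$. The time is therefore

$$O(\nu\delta^{-(d-1)/2}D^{-1/4}+\delta^{-d}D^{-\eta}+\delta^{-1}).$$

This proves b) with $\beta=\eta/\mu\le1/16$.

*Proof of C:* Given the table of $P$ and $\kappa$, the quantities $c$, $s$, $t$, $\xi$ and $\zeta$ of one pair are computed in constant time, and they determine $\tilde\chi$.

The assertion about the weights is clear for Steps 1–3. For Step 4 it was checked in the proof of Lemma 2.2. ∎

### Proof of Lemma 3.1

By a volume comparison, each $x_i$ produces $O(\rho_2^{1-d})=O(m^{\theta+d\varepsilon})$ records. They are found by binary search along $O(\rho_2^{1-d})$ parallel grid lines. These searches and the sorting contribute a factor $O(\log n)$.

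For fixed $b$, each $a$ that occurs is the corner of a cube of side $\rho_1$ lying within distance $2d\rho_2\le2d\rho_1$ of the unit sphere about $b$. There are $O(\rho_1^{1-d})=O(m^{\theta-\varepsilon})$ such cubes. Each needs a bounded number of binary searches, including one to find the next $a$.

For correctness, we use the identity

$$\|x-X\|^2=\|x-b\|^2+\|a-X\|^2-\|a-b\|^2-2\langle x-a,X-b\rangle.$$

The last term has absolute value at most $2d\rho_1\rho_2=2d\delta$. If $(x_i,X)$ is a near pair, then

$$|\|x_i-b\|-1|\le\delta+\sqrt d\,\rho_2\le2d\rho_2.$$

So its record exists, and the identity shows that it is retrieved. The same identity gives (3) for each retrieved record. Finally, each $i$ has at most one record for a given $b$. ∎

### Proof of Theorem 3.1

Every pair at distance at most 1 lies in exactly one window. Within a window, $\tilde\chi$ differs from $\chi$ only on near pairs, and Step 3 corrects each of these once. Thus the sums (1) are exact. The bound on $T_s$ is given by Lemma 3.1.

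There are $O(n/m)$ windows, and each data point lies in at most $3^d$ of them. Step 1 takes time $O(n)$. Step 2 takes time

$$O\Big(\big(n\delta^{-(d-1)/2}+\tfrac nm\,\delta^{-d}\big)\delta^\beta\Big)=O(nm^{\theta+d\varepsilon}\delta^\beta)=O(nm^{\theta-\varepsilon}), \tag{5}$$

because $\delta^\beta\le m^{-2\beta/(d+1)}\le m^{-(d+1)\varepsilon}$. Let $N$ be the number of pairs $(x_i,X_j)$ that satisfy (3). By Lemma 3.1,

$$T_e=O(nm^{\theta-\varepsilon}\log n+N).$$

In the original coordinates, (3) says that $x_i-X_j$ lies in a fixed set $\mathcal A$ of volume $O(h^d\delta)$. Note that $nh^d\delta=m^{\theta-\varepsilon}$.

*Proof of A:* Each pair satisfies (3) with probability at most $\operatorname{vol}(\mathcal A)\operatorname{ess\,sup}f$. Hence $E(N)=O(lm^{\theta-\varepsilon}\operatorname{ess\,sup}f)$.

*Proof of B:* The same argument applies, since by the Cauchy–Schwarz inequality this probability is now

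$$\int_{\mathcal A}\int f(y)g(y+z)\,dy\,dz\le\operatorname{vol}(\mathcal A)\,\|f\|_2\|g\|_2.$$

*Proof of C:* In scaled coordinates, round $X$ to $b\in\delta Z^d$. Then (3) implies $|\|x_i-b\|^2-1|=O(\delta)$. Only $O((h\delta)^{-d})=O(n^{d+1})$ values of $b$ are relevant. For each of them, the number of such $x_i$ is binomial with mean $O(m^{\theta-\varepsilon}\operatorname{ess\,sup}g)$.

By Chernoff's bound, a binomial variable $Y$ satisfies

$$\Pr(Y\ge y)\le2^{-y}\qquad\text{for }y\ge6E(Y). \tag{6}$$

A union bound shows that, with probability at least $1-1/n$, all these counts are $O(m^{\theta-\varepsilon}\operatorname{ess\,sup}g+\log n)$. On this event, $N$ is at most $n$ times that bound, whatever the data. ∎

### Proof of Theorem 3.2

Steps 1 and 2 of Section III-B need no setup, and (5) holds for arbitrary data. It remains to list the near pairs.

After scaling, the mesh lies in $\lambda Z^2$, where $\lambda=1/(kh)\ge m^{-1/2}\ge\delta$. Put $\rho=\lambda/\lceil\lambda/\delta\rceil$. Then $\delta/2\le\rho\le\delta$ and $\lambda Z^2\subseteq\rho Z^2$.

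Tabulate the $O(1/\delta)$ vectors $y\in\rho Z^2$ with $|\|y\|-1|\le3\delta$, and sort them by residue class modulo $\lambda Z^2$. With binary search along grid lines, this takes time $O(\delta^{-1}\log m)=O(n)$.

For a data point $X$, put $b=\rho\lfloor X/\rho\rfloor$. Locate the class of $-b$ in time $O(\log m)$, and examine $b+y$ for each tabulated $y$ in that class. Since $\|X-b\|\le\sqrt2\,\delta$, every mesh point that forms a near pair with $X$ is examined exactly once.

Conversely, each examined point belongs to $\lambda Z^2$, and its distance from $X$ is within $5\delta$ of 1. Apply Fact 3 to the inner and outer disks. The number of examined points is

$$O(\delta\lambda^{-2}+\lambda^{-0.64}+1)=O(m^{1/3-\varepsilon}+m^{0.32}).$$

This is $O(m^{1/3-\varepsilon})$, because $\varepsilon\le1/75$. Summing over the data completes the proof. ∎

### Proof of Theorem 4.1

A slab is the difference of two nested halfspaces. Complements, and halfspaces whose boundary misses the cube, are handled with the total weight. Divide the remaining halfspaces into $d$ classes according to the normal coordinate of largest absolute value. Up to complements and a permutation of coordinates, each class consists of halfspaces

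$$p_d-\langle a,p'\rangle-b\ge0,\qquad \|a\|_\infty\le1,\quad |b|\le d.$$

Represent the halfspace and the point $p$ by

$$x=(-a/2,\ \|a\|^2/4-b),\qquad X=(p',\ -p_d-\|p'\|^2).$$

Both lie in $\Omega$, and $\psi(x-X)=p_d-\langle a,p'\rangle-b$.

Apply Theorem 2.1 to the paraboloid, with $\delta=n^{\theta-1-\varepsilon_d}$. As in (5), with $m=n$, this yields a linear circuit of size $O(n^{1+\theta-\varepsilon_d})$ for the blurred sums. Each pair with $|\psi(x-X)|\le\delta$ needs at most one more addition or subtraction.

To count these pairs, round $a$ and $b$ to multiples of $\delta$. The set $\{p\in[0,1)^d:|p_d-\langle a,p'\rangle-b|\le\delta\}$ is then contained in one of $O(\delta^{-d})$ fixed slabs, each of probability at most $2(d+1)\delta$. Since $n\delta=n^{\theta-\varepsilon_d}$ is a positive power of $n$, (6) and a union bound show that, with probability tending to one, each of these slabs contains $O(n\delta)$ points.

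On this event, the corrections cost $O(n^2\delta)=O(n^{1+\theta-\varepsilon_d})$ for every choice of halfspaces. Finally, $1+\theta=2d/(d+1)$. ∎
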